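\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\var}{var}

\title{Exact Recovery for Discriminative Clustering\\ by Counting Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Discriminative clustering looks for a linear projection that splits the data into two groups. Flammarion, Palaniappan and Bach showed that a convex relaxation of this problem recovers a clustered variable hidden among independent noisy ones. Their proof diagonalizes an expected Hessian and applies matrix concentration. In this paper, (a) we give a one-page proof from first principles, based on the fact that a quadratic equation has at most two roots; (b) this proof gives uniqueness of the solution in dimension $d$ from order $d^2$ observations, instead of order $d^3$; (c) we derive their $1$-sparse guarantee from a single identity, which shows that order $\log d$ observations suffice; and (d) we obtain the statements they conjectured for unbalanced clusters and for multiple labels.
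\end{abstract}

\section{Introduction}

A few irrelevant variables can be enough to hide a cluster structure from distance-based methods. Discriminative clustering \citep{xu,diffrac} addresses this by choosing labels that a linear predictor fits well. For a data matrix $X\in\RR^{n\times d}$ and the square loss, one solves
\begin{equation}\label{eq:discrete}
\min_{y\in\{-1,1\}^n,\ v\in\RR^d}\ \frac1n\|y-Xv\|_2^2 .
\end{equation}
\citet{fpb} analyzed a convex relaxation of Eq.~\eqref{eq:discrete} when one column of $X$ holds the labels and the other columns are noise. Their main theorem, recalled in Section~\ref{sec:model}, says that the planted rank-one matrix is the only solution for $n$ of order $d^3$, and that the principal eigenvector of every solution is correct for $n$ of order $d^2$.

Their proof is the only one we know of. It consists of (a) checking the Karush--Kuhn--Tucker conditions, (b) expanding the objective to second order, (c) computing the whole spectrum of the expected Hessian, (d) locating its smallest eigenvalues by a case analysis, and (e) passing to finite $n$ with the matrix Chernoff inequality \citep{tropp}. We use none of these steps. The objective is a sum of squares, so its minimizers solve $n$ linear equations. As long as these equations leave room for a wrong solution, each new observation has a fixed chance of lowering the dimension of their solution space. This can happen at most $d(d+1)/2$ times.

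The equations in question are those of \emph{ellipsoid fitting}, studied by \citet{scpw}, who point out that $d(d+1)/2$ is the largest number of generic points that can be fitted. That dimension count is the closest precedent for our argument. It does not cover the theorem, because the noise may be discrete and the points are then not generic. Sharp asymptotic thresholds for ellipsoid fitting have recently been found for Gaussian points \citep{mw,cptx}, and for independent sub-Gaussian coordinates with a common kurtosis larger than one \citep{ks}. These are much deeper results. They concern models without a planted sign coordinate, and our proofs do not use them.

The devices we borrow are classical. Revealing random vectors one at a time while following a rank goes back at least to \citet{komlos}; see \citet{asw} and \citet{luh} for the rank of tensor powers of Boolean vectors. Freezing all variables but one and counting roots is the basic step of \citet{schwartz} and \citet{zippel}, and our exponential weight is the usual Chernoff device. What makes them so effective here is positive semidefiniteness, which forces every wrong solution to involve the \emph{square} of a noisy variable.

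The paper makes the following contributions:
\begin{itemize}\setlength{\itemsep}{0pt}
\item In Section~\ref{sec:relax}, we describe all solutions of the relaxation by linear equations.
\item In Section~\ref{sec:nonsparse}, we state a uniqueness result that contains both parts of the main theorem of \citet{fpb}, with their constants. Its complete proof is Lemma~\ref{lem:solutions} together with Appendix~\ref{app:main}.
\item In Section~\ref{sec:sparse}, we give a necessary and sufficient condition for uniqueness in their $1$-sparse model.
\item In Section~\ref{sec:multi}, we treat centered data, unbalanced clusters and multiple labels.
\end{itemize}

We write $x_1^\top,\dots,x_n^\top$ for the rows of $X$, $(e_j)$ for the canonical basis, $1_n$ for the all-ones vector, and $V_*=e_1e_1^\top$. Section numbers in \citet{fpb} refer to the arXiv version.

\section{Convex Relaxation and Linear Equations}\label{sec:relax}

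Minimizing over $y$ in Eq.~\eqref{eq:discrete} leaves $\frac1n\sum_i(1-|x_i^\top v|)^2$. Replacing $vv^\top$ by an arbitrary positive semidefinite matrix gives the relaxation of \citet[Section~2.4]{fpb}:
\begin{equation}\label{eq:relax}
\min_{V\succcurlyeq0}\ f(V),\qquad f(V)=1-\frac2n\sum_{i=1}^n\sqrt{x_i^\top Vx_i}+\frac1n\tr(VX^\top X).
\end{equation}

\begin{lemma}[Solutions of the relaxation]\label{lem:solutions}
Suppose that the first column of $X$ lies in $\{-1,1\}^n$. The solutions of Eq.~\eqref{eq:relax} are the matrices $V\succcurlyeq0$ such that
\begin{equation}\label{eq:fit}
x_i^\top Vx_i=1,\qquad i=1,\dots,n.
\end{equation}
The matrix $V_*$ is a solution, and any other solution has $V_{jj}\neq0$ for some $j\geq2$.
\end{lemma}

\begin{proof}
We have $f(V)=\frac1n\sum_i\big(1-\sqrt{x_i^\top Vx_i}\big)^2$ and $f(V_*)=0$, so the solutions are the zeros of $f$. In a positive semidefinite matrix, a zero diagonal entry forces its row and column to vanish. A solution with $V_{jj}=0$ for all $j\geq2$ is therefore a multiple of $V_*$, and Eq.~\eqref{eq:fit} makes it equal to $V_*$.
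\end{proof}

\section{Theoretical Analysis}

We begin with the main theorem, and then turn to its sparse and multi-label variants. Proofs of the three propositions are in the appendices.

\subsection{Two clusters: the non-sparse problem}\label{sec:nonsparse}

\subsubsection{Noise model and earlier guarantee}\label{sec:model}

Let $X=[y,Z]$, where $y\in\{-1,1\}^n$ is fixed and the entries of $Z\in\RR^{n\times(d-1)}$ are independent copies of a real random variable $z$. Random labels independent of $Z$ are covered by conditioning. \citet{fpb} take $y$ balanced, which we will not need, and assume that
\begin{equation}\label{eq:noise}
z\text{ is symmetric},\qquad |z|\leq R\ \text{ a.s.},\qquad m=\E z^2>0,\qquad \beta=\E z^4/m^2>1 .
\end{equation}
Their main theorem (the proposition in their Section~5.1.2) further assumes $d\geq3$ and $m^2\geq\frac{\beta-3}{2(d+\beta-4)}$. It asserts that, with high probability,
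\begin{align}
&V_*\text{ is the unique solution of Eq.~\eqref{eq:relax}}
&&\text{if }\ n\geq d^2R^4\,\frac{1+(d+\beta)m^2}{m^2(\beta-1)},\label{eq:olda}\\
&e_1\text{ is the principal eigenvector of every solution}
&&\text{if }\ n\geq \frac{d^2R^4}{\min\{m^2(\beta-1),2m^2,2m\}}.\label{eq:oldb}
\end{align}

\subsubsection{Uniqueness of the solution}

We measure how far the noise is from forming two clusters of its own by
\[
p=\inf_{s,t\in\RR}\ \PP\big(z\notin\{s,t\}\big).
\]

\begin{proposition}[Exact recovery]\label{prop:main}
Let $d\geq2$.\\
(a) For any law of $z$, the matrix $V_*$ is the unique solution of Eq.~\eqref{eq:relax} with probability at least
\[
1-\exp\Big(\frac{d^2}{6}-\frac{np}{4}\Big).
\]
(b) Assume Eq.~\eqref{eq:noise} and let $\mu=m^2\min\{\beta-1,2\}$. If $n\geq d^2R^4/\mu$, then $V_*$ is the unique solution with probability at least
\[
1-\exp\Big(-\frac{n\mu}{48R^4}\Big)\ \geq\ 1-e^{-d^2/48}.
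\]
\end{proposition}

Several comments are in order.
\begin{itemize}
\item \textbf{Idea of the proof}: If $V_{jj}\neq0$ for a noisy coordinate $j$, then $x^\top Vx=1$ is a quadratic equation in that coordinate. A new observation violates it with probability at least $p$, and each such violation removes one dimension from the space of candidates.

\item \textbf{Recovering the earlier theorem}: The denominator in Eq.~\eqref{eq:oldb} is $\min\{\mu,2m\}\leq\mu$. For Eq.~\eqref{eq:olda}, the assumption on $m^2$ gives $\beta-1\leq2+2(d+\beta)m^2$, and hence
\[
\frac{m^2(\beta-1)}{1+(d+\beta)m^2}\leq\min\{m^2(\beta-1),2m^2\}=\mu .
\]
Each of the two conditions on $n$ thus implies $n\geq d^2R^4/\mu$. Part~(b) then gives uniqueness, and with it the claim on the eigenvector. Our failure probability is also smaller than the explicit ones in the earlier proof whenever those are below one (Appendix~\ref{app:compare}).

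\item \textbf{Role of the noise}: Part~(a) needs no symmetry, boundedness or moments; for example, $p=1$ for every law without atoms. Some condition is necessary: if $z\in\{-c,c\}$ with $c>0$, then $e_2e_2^\top/c^2$ is a second solution.

\item \textbf{Sample size}: Uniqueness for $n$ of order $d^2$ matches the phase transition that \citet[Section~7.1]{fpb} observed numerically. This order is optimal. Indeed, fix a law satisfying Eq.~\eqref{eq:noise}. By \citet[Theorem~1.2(i)]{ks}, there is $c(\beta)>0$ such that, if $d\to\infty$ and $n/d^2$ has a limit in $(0,c(\beta))$, then with probability tending to one some $C\succ0$ satisfies $\diag(ZCZ^\top)=1_n$. Bordering $C$ with a zero first row and column gives a second solution.
\end{itemize}

\subsection{Two clusters: the $1$-sparse problem}\label{sec:sparse}

We keep $X=[y,Z]$. For $\lambda>0$ and $\|V\|_1=\sum_{j,l}|V_{jl}|$, the regularized relaxation is
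\begin{equation}\label{eq:sparse}
\min_{V\succcurlyeq0}\ f(V)+\lambda\|V\|_1 .
\end{equation}
\citet[Section~5.2]{fpb} study it under Eq.~\eqref{eq:noise} with $R\leq1$. They obtain the correct principal eigenvector for $n\geq dR^2/(m^2(\beta-1))$, and uniqueness when $n$ is larger by a factor $1+(d+\beta)m^2$. In this model uniqueness can be decided exactly.

\begin{proposition}[Sparse recovery]\label{prop:sparse}
Let $\lambda>0$ and $V_\lambda=V_*/(1+\lambda)^2$.\\
(a) If all entries of $Z$ lie in $[-1,1]$, then $V_\lambda$ solves Eq.~\eqref{eq:sparse}. It is the only solution if and only if no column of $Z$ belongs to $\{-1,1\}^n$.\\
(b) Under Eq.~\eqref{eq:noise} with $R\leq1$, it is the only solution with probability at least
\[
1-d\exp\big(-nm^2(\beta-1)/R^4\big).
\]
\end{proposition}

The proof is in Appendix~\ref{app:sparse}. Under either of the earlier conditions on $n$, the failure probability is at most $de^{-d}$, so both earlier claims follow. For a fixed noise law, $n$ of order $\log d$ is enough.

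\subsection{Centered data, unbalanced clusters and multiple labels}\label{sec:multi}

So far the rows of $X$ have been independent, as they are in the earlier proofs. We now center the data and allow several labels. Fix $y=[y_1,\dots,y_k]\in\{-1,1\}^{n\times k}$ with $1\leq k<d$, let $Z\in\RR^{n\times(d-k)}$ have independent entries distributed as $z$, and set
\[
X=\Pi_n[y,Z],\qquad \Pi_n=I_n-\tfrac1n1_n1_n^\top,\qquad \alpha_l=(1_n^\top y_l/n)^2 .
\]
Let $H$ be the orthogonal projection onto the range of $X$. The relaxation with imbalance parameter $\alpha$ \citep[Section~2.2]{fpb} is
\begin{equation}\label{eq:alpha}
\min_{Y\succcurlyeq0,\ \diag(Y)=1_n}\ \frac1n\tr Y(\Pi_n-H)\quad\text{subject to}\quad 1_n^\top Y1_n=\alpha n^2 .
\end{equation}

\begin{proposition}[Centered data]\label{prop:multi}
With probability at least $1-\exp\big((d+1)^2/6-np/4\big)$, the following hold for all $\alpha\in[\min_l\alpha_l,1]$.\\
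(a) Every solution of Eq.~\eqref{eq:alpha} has its range in the span of $1_n,y_1,\dots,y_k$.\\
(b) If $k=1$ and $\alpha_1<1$, the only solution of Eq.~\eqref{eq:alpha} is
$\frac{1-\alpha}{1-\alpha_1}\,yy^\top+\frac{\alpha-\alpha_1}{1-\alpha_1}\,1_n1_n^\top$.\\
(c) If $k=1$ and $\alpha_1=0$, the only solution of Eq.~\eqref{eq:relax} is $V_*$.
\end{proposition}

Parts (a) and (b) were conjectured by \citet[Sections~5.3 and~5.1.4]{fpb}. Part~(c) shows that centering a balanced problem only replaces $d$ by $d+1$ in the bound of Proposition~\ref{prop:main}(a). All three come from the same dimension count (Appendix~\ref{app:multi}).

\subsection{Discussion}

Uniqueness depends only on which matrices satisfy Eq.~\eqref{eq:fit}. The earlier analysis also bounds the conditioning of this linear system. The smallest eigenvalue of the expected Hessian is of order $1/d$, and this is the source of the extra factor $d$ in Eq.~\eqref{eq:olda}. Counting dimensions ignores the size of nonzero eigenvalues and so avoids that factor. For the same reason, it does not reproduce the curvature estimates that serve as intermediate steps in the earlier proofs.

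\section{Conclusion}

We derived the recovery guarantees for discriminative clustering from a sum of squares and a count of dimensions, with smaller sample sizes and weaker assumptions on the noise. We have not addressed the sharp constant in front of $d^2$, stability when the clustered variable is perturbed, or sparse directions with more than one nonzero entry.

\appendix

\section{Proof of Proposition~\ref{prop:main}}\label{app:main}

\subsection{Counting dimensions}

Part~(a) follows from Lemma~\ref{lem:solutions} and the case $S=y$ of the next lemma.

\begin{lemma}\label{lem:count}
Let $X=[S,Z]\in\RR^{n\times d}$, where $S\in\RR^{n\times r}$ is fixed, its first column lies in $\{-1,1\}^n$, and the entries of $Z$ are independent copies of $z$. Call a symmetric matrix $V$ \emph{noisy} if $V_{jj}\neq0$ for some $j>r$. The probability that some noisy matrix satisfies Eq.~\eqref{eq:fit} is at most $\exp(d^2/6-np/4)$.
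\end{lemma}

\begin{proof}
For $0\leq i\leq n$, let $\cA_i$ be the affine space of symmetric matrices that satisfy the first $i$ equations in Eq.~\eqref{eq:fit}. These spaces are nested and contain $V_*$. Put
\[
W_i=\begin{cases}(4/3)^{\dim\cA_i}&\text{if $\cA_i$ contains a noisy matrix,}\\ 0&\text{otherwise,}\end{cases}
\]
so that $W_i\leq W_{i-1}$.

Fix $x_1,\dots,x_{i-1}$ such that $W_{i-1}>0$, and choose $V\in\cA_{i-1}$ and $j>r$ with $V_{jj}\neq0$. For any values of the other entries of $x_i$, the expression $x_i^\top Vx_i-1$ is a polynomial in $X_{ij}$ with leading term $V_{jj}X_{ij}^2$, so it has at most two roots. By independence, $V\notin\cA_i$ with probability at least $p$. In that case the dimension drops, and $W_i\leq\frac34W_{i-1}$. Hence
\[
\E[W_i\mid x_1,\dots,x_{i-1}]\leq(1-p/4)\,W_{i-1},
\]
which also holds when $W_{i-1}=0$.

If $\cA_n$ contains a noisy matrix, then $\dim\cA_n\geq1$, because it also contains $V_*$. Therefore
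\[
\PP(W_n>0)\leq\tfrac34\,\E W_n\leq(4/3)^{d(d+1)/2-1}\,e^{-np/4}.
\]
Finally, $\frac{d(d+1)}2-1=\frac{9d^2-(d-4)^2}{16}\leq\frac{9}{16}d^2$ and $\frac9{16}\log\frac43<\frac16$.
\end{proof}

\subsection{From moments to $p$}

\begin{lemma}\label{lem:moments}
Under Eq.~\eqref{eq:noise}, we have $p\geq3\mu/(4R^4)$.
\end{lemma}

\begin{proof}
Fix $s,t\in\RR$ and let $q=\PP(z\notin\{s,t\})$. If $\{s,t\}=\{-u,u\}$ with $0<u\leq R$, then $|z^2-u^2|\leq R^2$, and
\[
\mu\leq m^2(\beta-1)=\var(z^2)\leq\E(z^2-u^2)^2\leq R^4q .
\]
Otherwise, whenever $0<|z|\leq R$, one of $z$ and $-z$ lies outside $\{s,t\}$. By symmetry $\PP(z\neq0)\leq2q$, and
\[
\tfrac32\mu\leq m^2(\beta-1)+m^2=\E z^4\leq R^4\,\PP(z\neq0)\leq2R^4q .\qedhere
\]
\end{proof}

For part~(b), let $L=n\mu/R^4$, so that $L\geq d^2$. By Lemma~\ref{lem:moments}, the exponent in part~(a) is at most $L/6-3L/16=-L/48$. This completes the proof of Proposition~\ref{prop:main}.

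\section{Proof of Proposition~\ref{prop:sparse}}\label{app:sparse}

(a) For $V\succcurlyeq0$, let $t_i=\sqrt{x_i^\top Vx_i}$. Adding and subtracting $\frac\lambda n\sum_it_i^2$ and completing the square gives
\[
f(V)+\lambda\|V\|_1=\frac{\lambda}{1+\lambda}
+\frac{1+\lambda}{n}\sum_{i}\Big(t_i-\frac1{1+\lambda}\Big)^2
+\frac\lambda n\sum_{i,j,l}\big(|V_{jl}|-V_{jl}X_{ij}X_{il}\big).
\]
Since $|X_{ij}|\leq1$, every term of both sums is nonnegative. They all vanish at $V_\lambda$, so the solutions are exactly the matrices at which they all vanish.

The terms with $l=j$ show that any solution satisfies $V_{jj}(1-X_{ij}^2)=0$ for all $i,j$. If no column of $Z$ is a sign vector, this gives $V_{jj}=0$ for $j\geq2$. Then $V$ is a multiple of $V_*$, and $t_1=1/(1+\lambda)$ forces $V=V_\lambda$. Conversely, if column $j\geq2$ of $X$ is a sign vector, all terms also vanish at $e_je_j^\top/(1+\lambda)^2$.

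(b) If $R<1$, almost surely no column of $Z$ is a sign vector. If $R=1$, then
\[
\PP(z^2\neq1)\geq\E(z^2-1)^2\geq\var(z^2)=m^2(\beta-1).
\]
Each column is thus a sign vector with probability at most $e^{-nm^2(\beta-1)}$, and a union bound over the columns concludes. \qed

\section{Proof of Proposition~\ref{prop:multi}}\label{app:multi}

Apply Lemma~\ref{lem:count} to $\tilde X=[S,Z]$ with $S=[1_n,y]$; this matrix has $d+1$ columns. With the stated probability, no noisy $\tilde V$ satisfies $\diag(\tilde X\tilde V\tilde X^\top)=1_n$. We work on this event.

(a) Since $X^\top1_n=0$, the matrix $\Pi_n-H$ is the orthogonal projection onto the orthogonal complement of the range of $\tilde X$. The objective in Eq.~\eqref{eq:alpha} is therefore nonnegative, and it vanishes exactly when the range of $Y$ lies in that of $\tilde X$. Choose $l$ with $\alpha_l\leq\alpha$. A convex combination of $y_ly_l^\top$ and $1_n1_n^\top$ is feasible and has objective zero, so every solution has objective zero.

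As in \citet[Proposition~3.1]{scpw}, we can then write a solution as $Y=\tilde X\tilde V\tilde X^\top$, with $\tilde V=\tilde X^+Y(\tilde X^+)^\top\succcurlyeq0$ and $\tilde X^+$ the pseudo-inverse. Because $\diag(Y)=1_n$, the matrix $\tilde V$ is not noisy, so its rows and columns indexed by $Z$ vanish. Hence $Y=SAS^\top$ for some $A\succcurlyeq0$.

(b) By (a), a solution has the form $Y=a\,yy^\top+b\,1_n1_n^\top+c\,(y1_n^\top+1_ny^\top)$. Its diagonal gives $a+b+2cy_i=1$ for all $i$. Since $\alpha_1<1$, both signs occur in $y$, so $c=0$ and $a+b=1$. The constraint $a\alpha_1+b=\alpha$ then gives the stated coefficients.

(c) Here the first column of $X$ is $y$, so Lemma~\ref{lem:solutions} applies. Write $X=\tilde XT$, where
\[
T=\begin{pmatrix}-\frac1n1_n^\top[y,Z]\\ I_d\end{pmatrix}.
\]
If $V$ solves Eq.~\eqref{eq:relax}, then $\tilde V=TVT^\top$ satisfies $\diag(\tilde X\tilde V\tilde X^\top)=1_n$, so it is not noisy. Its lower right $d\times d$ block is $V$. Thus $V_{jj}=0$ for $j\geq2$, and $V=V_*$ by Lemma~\ref{lem:solutions}. \qed

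\section{Comparison of failure probabilities}\label{app:compare}

The earlier propositions say ``with high probability'', and explicit bounds appear only in their proofs. We check that nothing is lost against those bounds.

Let $d\geq3$ and $L=n\mu/R^4$. Each failure bound in \citet[Appendix~D.4]{fpb} has the form $d\exp(-\delta^2n\mu'/(4R^4d^2))$ with $0\leq\delta<1$ and $\mu'\leq\mu$. It is therefore at least $d\exp(-L/(4d^2))$, which is below one only if $L>4d^2$. In that range, Proposition~\ref{prop:main}(a) and Lemma~\ref{lem:moments} bound the failure probability by
\[
\exp\Big(\frac{L}{24}-\frac{3L}{16}\Big)=\exp\Big(-\frac{7L}{48}\Big)\leq\exp\Big(-\frac{L}{4d^2}\Big).
\]
In the sparse case, the failure bounds in the lemma opening their Appendix~E.2 are at least $5d^2\exp(-nm^2(\beta-1)/(2dR^4))$, which exceeds the one in Proposition~\ref{prop:sparse}(b).

\end{document}
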